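# NORMAL CONSTANTS FOR FINITE MULTINOMIAL SAMPLES: THE EXACT INFIMUM OF STUDENTIZED TAILS AT LEVELS OF AT LEAST ONE HALF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Selection and ranking procedures for multinomial data are calibrated by minimizing a tail probability. We compute the infimum, over the cell probabilities and the sample size, for tails defined by an arbitrary system of comparisons

$$X_i-X_j\le 2+d_{ij}\sqrt{(2X_i+X_j+5)/3}$$

between cells with $\theta_i\le\theta_j$. The infimum equals the probability of the system $Z_i-Z_j\le d_{ij}$ for independent standard normal variables, provided that this probability is at least $1/2$. It is approached at the equal probability configuration. With this statistic and at these levels, Gupta's and Tukey's normal-theory constants are therefore valid for every sample size and every number of cells. Neither the weight $2/3$ on $X_i$ nor the level $1/2$ can be lowered. A weighted version, valid at levels of at least $3/5$, gives finite-sample Tukey–Kramer intervals for all ratios of positive cell probabilities. The proofs use an exact representation of a multinomial vector by independent normal variables.

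Keywords: multinomial distribution, lower tail, least favorable configuration, subset selection, multiple comparisons, Tukey–Kramer intervals, quantile coupling

## 1. INTRODUCTION TO THE PROBLEM

Let $X=(X_1,\dots,X_k)$ be multinomial with $n\ge1$ trials and cell probabilities $\theta=(\theta_1,\dots,\theta_k)$. To select a subset containing the least probable cell, Gupta and Nagel (1967) retain cell $i$ when $X_i\le\min_jX_j+r$. Choosing $r$ requires the minimum of the tail $P(X_1\le\min_jX_j+r)$ over the vectors $\theta$ whose smallest coordinate is $\theta_1$. They conjectured that equal probabilities give this minimum. Gastaldi (2005) studied the conjecture and sought a method that would also handle tails of irregular shape.

Such a method is needed because each ranking goal has its own tail. Selecting the most probable cell, bounding the rank of one cell and comparing all pairs lead to different minimization problems. For normal means with a common known variance, all of them are solved by making the means equal. We ask whether the multinomial comparisons can be studentized so that the same solution, with the same constants, holds for every $n$.

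Throughout, $Z_1,\dots,Z_k$ are independent standard normal variables. For real $a$ and $b>0$, put

$$T(a,b)=\frac{a-b}{\sqrt{(2a+b)/3}}\quad\text{if }a>b,\qquad T(a,b)=0\quad\text{otherwise}.\qquad[1.1]$$

This function is nondecreasing in $a$ and nonincreasing in $b$, and $T(ca,cb)=\sqrt c\,T(a,b)$ for $c>0$.

A *shape* is a nonempty set $\mathcal C$ of ordered pairs of distinct cells, together with an *amplitude* $d_{ij}\ge0$ for each $(i,j)\in\mathcal C$. Its multinomial tail and its normal level are

$$\tau_n(\theta)=P\{T(X_i+1,X_j+3)\le d_{ij}\text{ for all }(i,j)\in\mathcal C\},\qquad[1.2]$$

$$\gamma=P\{Z_i-Z_j\le d_{ij}\text{ for all }(i,j)\in\mathcal C\}.\qquad[1.3]$$

The comparisons in [1.2] are those displayed in the abstract. Our main result is that every shape with $\gamma\ge1/2$ satisfies

$$\inf\{\tau_n(\theta):\ n\ge1,\ \theta_i\le\theta_j\text{ for all }(i,j)\in\mathcal C\}=\gamma .\qquad[1.4]$$

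No lower bound on the expected cell counts is assumed.

**Remark.** The approach of Gastaldi (2005) begins, in its Lemma 3, by making $\theta_2,\dots,\theta_k$ equal for fixed $\theta_1$. We cannot use that step. For $n=k=3$ and $r=0$ the tail is $(1-\theta_1)^3+6\theta_1\theta_2\theta_3$, and for fixed $\theta_1$ this is largest at $\theta_2=\theta_3$. Our results concern the studentized tails [1.2], and we make no claim about the conjecture for a constant margin $r$.

Section 2 gives the representation and a one-dimensional inequality. Section 3 proves [1.4], its weighted version and its sharpness. Section 4 discusses applications and limitations. Sections 5, 6 and 7 contain earlier work, an informal explanation and an example.

## 2. PRELIMINARY RESULTS

**Notation: Poisson quantiles**

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Put $\bar\Phi=1-\Phi$, $u_+=\max(u,0)$ and $p_\lambda(s)=e^{-\lambda}\lambda^s/s!$. Define $z_s=z_s(\lambda)$ and $N_\lambda(u)$ by

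$$z_0=-\infty,\qquad \Phi(z_s)=\sum_{h<s}p_\lambda(h),\qquad N_\lambda(u)=s\iff z_s\le u<z_{s+1}.\qquad[2.1]$$

For $s\ge1$, $z_s(\lambda)$ decreases continuously from $+\infty$ to $-\infty$ as $\lambda$ increases. Thus $N_\lambda(u)$ is nondecreasing in $\lambda$ and in $u$, and $N_\lambda(Z_1)$ is Poisson with mean $\lambda$.

For $x\ge0$ let

$$G(x,\lambda)=\operatorname{sgn}(x-\lambda)\sqrt{2\{x\log(x/\lambda)-x+\lambda\}} .$$

Note that $G(cx,c\lambda)=\sqrt c\,G(x,\lambda)$. We use the Poisson limit of the binomial inequalities of Alfers and Dinges (1984) and Zubkov and Serov (2013), also stated by Short (2013):

$$G(s-1,\lambda)\le z_s(\lambda)\le G(s,\lambda),\qquad s=1,2,\dots\qquad[2.2]$$

Differentiation, followed by the bound $(x/\lambda)^u\le1-u+ux/\lambda$, gives

$$\Big(\frac{\partial G}{\partial x}\Big)^{-2}=2\lambda\int_0^1u\,(x/\lambda)^u\,\mathrm du\le\frac{\lambda+2x}{3}.$$

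The integral increases with $x$, so $G$ is concave in $x$. Its slope at $x=\lambda$ is $\lambda^{-1/2}$. Jensen's inequality and concavity give, for $\alpha>\beta>0$,

$$G(\alpha,\lambda)-G(\beta,\lambda)\ge\frac{\alpha-\beta}{\sqrt{(\alpha+\beta+\lambda)/3}},\qquad G(\alpha,\lambda)\le\frac{\alpha-\lambda}{\sqrt\lambda}.\qquad[2.3]$$

For $x\ge\lambda$ the slope is at least $x^{-1/2}$, so $G(x,\lambda)\ge2(\sqrt x-\sqrt\lambda)$. With [2.2], this yields

$$N_\lambda(u)\le1+(\sqrt\lambda+u_+/2)^2.\qquad[2.4]$$

**Results**

**Lemma 1.** Let all $\theta_i>0$, and let $\Gamma$ be the first $t>0$ at which $\sum_iN_{t\theta_i}(Z_i)=n$. Then

$$X_i=N_{\Gamma\theta_i}(Z_i),\qquad i=1,\dots,k,\qquad[2.5]$$

is a multinomial vector with parameters $n,\theta$. Moreover, $\Gamma$ is independent of $X$ and has the gamma density $t^{n-1}e^{-t}/(n-1)!$.

**Lemma 2.** For every $\lambda>0$ and every integer $s\ge1$,

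$$\Delta_s:=z_{s+1}(\lambda)-z_s(\lambda)\ge\sqrt{\frac{3}{\lambda+2s+3}}.\qquad[2.6]$$

**Proof of Lemma 1.**
The paths $t\mapsto N_{t\theta_i}(Z_i)$ are independent, start at zero and increase by unit jumps. The time at which the $i$th path reaches $s\geq1$ has density

$$\frac{\mathrm d}{\mathrm dt}\sum_{h\ge s}p_{t\theta_i}(h)=\frac st\,p_{t\theta_i}(s).$$

Hence almost surely no two paths jump together, and $\Gamma$ is well defined. Fix $x$ with $\sum x_i=n$. The event $X=x$ occurs exactly when some path $i$ reaches $x_i\ge1$ at a time when each other path $l$ has the value $x_l$. These alternatives are disjoint, so independence gives

$$P(X=x,\ \Gamma\in\mathrm dt)=\sum_i\frac{x_i}{t}\prod_lp_{t\theta_l}(x_l)\,\mathrm dt=\Big(n!\prod_l\frac{\theta_l^{x_l}}{x_l!}\Big)\frac{t^{n-1}e^{-t}}{(n-1)!}\,\mathrm dt.\qquad\square$$

**Proof of Lemma 2.**
We have $\bar\Phi(z_{s+1})\le\lambda\bar\Phi(z_s)/(s+1)$, and $\phi(u)/\bar\Phi(u)\le2u$ for $u\ge1$. So $\log((s+1)/\lambda)\le2z_{s+1}\Delta_s$ for large $s$. By [2.2], $z_{s+1}=O(\sqrt{s\log s})$, and therefore $s\Delta_s^2\to\infty$.

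Thus $(\lambda+2s+3)\Delta_s^2$ attains its minimum over $s\ge1$. Fix a minimizing $s$, and put $S=\lambda+2s+3>5$, $\Delta=\Delta_s$ and $r=1+1/S$. Minimality gives

$$\Delta_{s+1}\ge\Delta\sqrt{S/(S+2)}\ge\Delta/r,\qquad\Delta_{s-1}\ge\Delta\sqrt{S/(S-2)}\ge r\Delta,$$

where $\Delta_0=\infty$.

On $I=[z_s,z_{s+1}]$ define $h(y)=\Delta-(1-1/r)(y-z_s)$, so that $0<h\le\Delta$. The map $y+h(y)$ has slope $1/r$ and sends $I$ into $[z_{s+1},z_{s+2}]$. The map $y-rh(y)$ has slope $r$ and sends $I$ into $[z_{s-1},z_s]$. Let $Y$ be standard normal conditioned on $I$, and write $h=h(Y)$. Changing variables gives

$$\frac{\lambda r}{s+1}=\frac{r\,p_\lambda(s+1)}{p_\lambda(s)}\ge Ee^{-Yh-h^2/2},\qquad \frac{s}{\lambda r}=\frac{p_\lambda(s-1)}{r\,p_\lambda(s)}\ge Ee^{rYh-r^2h^2/2}.$$

Take logarithms, apply Jensen's inequality, and add $r$ times the first inequality to the second. The terms $E(Yh)$ cancel. Put $\eta=\log(1+1/s)$ and $\omega=\lambda\eta-1-\log(\lambda\eta)\ge0$. After multiplying by $S$ we obtain

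$$\frac{r(1+r)}2S\Delta^2\ge S\eta-\log\frac{\lambda r}{s+1}=\omega+1+\log((s+1)\eta)+(2s+3)\eta-\log r.$$

Since $\eta\ge2/(2s+1)$, the right side is at least $3+\omega+5/(2s+2)-1/S$. Also $3r(1+r)/2\le3+4.8/S$. To conclude that $S\Delta^2\ge3$, it therefore suffices to check

$$\omega+\frac5{2s+2}\ge\frac{5.8}S.$$

If $\lambda\ge s/2$, this follows from $S\ge2.5s+3$. If $\lambda<s/2$, then $\lambda\eta<1/2$ and $\omega>\log2-1/2>0.8/S$, while $5/(2s+2)\ge5/S$. $\square$

## 3. MAIN RESULTS

**Theorem 1.** Consider a shape whose normal level [1.3] satisfies $\gamma\ge1/2$. For every $n\ge1$ and every $\theta$ with $\theta_i\le\theta_j$ for all $(i,j)\in\mathcal C$,

$$\tau_n(\theta)\ge\gamma.$$

Moreover, $\tau_n(1/k,\dots,1/k)\to\gamma$ as $n\to\infty$. Hence [1.4] holds.

**Theorem 2.** Consider a shape and weights $e_1,\dots,e_k>0$ such that

$$\gamma_e:=P\{Z_i/\sqrt{e_i}-Z_j/\sqrt{e_j}\le d_{ij}\text{ for all }(i,j)\in\mathcal C\}\ge3/5.$$

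For every $n\ge1$ and every $\theta$ with $\theta_i/e_i\le\theta_j/e_j$ for all $(i,j)\in\mathcal C$,

$$P\Big\{T\Big(\frac{X_i-1}{e_i},\frac{X_j+2}{e_j}\Big)\le d_{ij}\text{ for all }(i,j)\in\mathcal C\Big\}\ge\gamma_e.\qquad[3.1]$$

If $\theta$ is proportional to $e$, the left side tends to $\gamma_e$ as $n\to\infty$.

**Notation preliminary to the proofs**

We prove both theorems together, taking all $e_i=1$ in Theorem 1. By continuity we may assume that all $\theta_i>0$, and we construct $X$ by Lemma 1. Put

$$\rho_{ij}=\sqrt{e_j/e_i},\qquad\tilde d_{ij}=\sqrt{e_j}\,d_{ij}.$$

The normal comparison $(i,j)$ then reads $Z_j\ge\rho_{ij}Z_i-\tilde d_{ij}$.

For $d\ge0$ and $\lambda>0$, call a pair $(m,z)$ of real numbers a *$(d,\lambda)$-violation* if there are $\alpha>\beta\ge2$ such that $T(\alpha,\beta)>d$ and

$$m-z>\frac{\alpha-\beta}{\sqrt{(\alpha+\beta+\lambda)/3}}+\frac1{\sqrt{(2\beta-1+\lambda)/3}},\qquad[3.2]$$

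$$m\le\frac{\alpha-\lambda}{\sqrt\lambda},\qquad\beta\le4+(\sqrt\lambda+z_+/2)^2.\qquad[3.3]$$

**Lemma 3.** Suppose that the multinomial comparison $(i,j)$ fails, in either theorem. Then $(m,Z_j)$ is a $(\tilde d_{ij},\Gamma\theta_j)$-violation for every $m\ge\rho_{ij}Z_i$.

**Proof of Lemma 3.**
Put $\lambda=\Gamma\theta_j$ and $b=X_j=N_\lambda(Z_j)$.

*Theorem 1.* Let $a=N_\lambda(m)$. Since $\lambda\ge\Gamma\theta_i$ and $m\ge Z_i$, we have $a\ge X_i$. Take $\alpha=a+1$ and $\beta=b+3$. Then $T(\alpha,\beta)>d_{ij}$, so $a\ge b+3$, and

$$m-Z_j>z_a-z_{b+1}=\sum_{s=b+2}^{a-1}\Delta_s+\Delta_{b+1}.$$

The sum has $\alpha-\beta$ terms, over which $2s+3$ has mean $\alpha+\beta$. Lemma 2 and Jensen's inequality give [3.2]. Since $m<z_{a+1}$, the inequalities [3.3] follow from [2.2]–[2.4].

*Theorem 2.* Let $\kappa=e_j/e_i$ and $\beta=b+2$. Failure means that $T(\kappa(X_i-1),\beta)>\tilde d_{ij}$, and in particular $X_i\ge2$. Since $\Gamma\theta_i\le\lambda/\kappa$,

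$$m\ge\sqrt\kappa\,z_{X_i}(\lambda/\kappa)\ge\sqrt\kappa\,G(X_i-1,\lambda/\kappa)=G(\kappa(X_i-1),\lambda).$$

So $m=G(\alpha,\lambda)$ for some $\alpha\ge\kappa(X_i-1)$, and $T(\alpha,\beta)>\tilde d_{ij}$. Also $Z_j<G(\beta-1,\lambda)$. Applying [2.3] on $[\beta,\alpha]$ and on $[\beta-1,\beta]$ gives [3.2], and [2.3]–[2.4] give [3.3]. $\square$

**Notation: a deterministic boundary**

The next lemma replaces the random scale $\lambda$ by a number $\ell$ of the same order. Fix $\ell\ge4$, and put

$$\varepsilon=\frac1{5\sqrt\ell}\le\frac1{10},\qquad A(d)=\max(4,\,2d^2/3).$$

For $d\ge0$ and real $y$, let

$$\mu=(-y-d)_+,\qquad x=x_d(y)=\mu d+\mu^2/2,$$

$$\Psi_d(y)=\begin{cases}y-\varepsilon\,\dfrac{1-x/4}{1+y_+/20},&x\le4,\\[2ex] y+(x-4)\min\Big\{\dfrac{9\varepsilon}4,\dfrac{5\mu}{12x}\Big\},&x>4.\end{cases}\qquad[3.4]$$

Thus $x=(y^2-d^2)/2$ when $y<-d$, and $x_d(y)$ is nonincreasing in both $d$ and $y$. Let $\psi_d(y)=\inf_{u\ge y}\Psi_d(u)$, which is nondecreasing in $y$.

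**Lemma 4.** Suppose that $\lambda\le20\ell$ and $\max(\lambda,A(d))\ge\ell$. Then every $(d,\lambda)$-violation $(m,z)$ satisfies $z\le\Psi_d(m-d)$.

**Proof of Lemma 4.**
Put $y=m-d$ and

$$\sigma^2=\frac{2\alpha+\beta}3,\qquad v^2=\frac{\alpha+\beta+\lambda}3=\sigma^2+\frac{\lambda-\alpha}3.$$

From $\sigma d<\alpha-\beta<\alpha\le3\sigma^2/2$ we obtain

$$d<3\sigma/2,\qquad\alpha>2d^2/3.\qquad[3.5]$$

**A. The case $\lambda\le\alpha$.**
Here $v\le\sigma$, so the first term on the right of [3.2] exceeds $d$. In particular $z<y$. By [3.3],

$$\frac{2\beta-1+\lambda}3\le(\sqrt\lambda+y_+/2)^2+\frac73\le(\sqrt{\lambda+3}+y_+/2)^2.$$

Since $\sqrt{\lambda+3}\le1/\varepsilon$, the second term in [3.2] is at least $\varepsilon/(1+y_+/20)$. Hence $z<y-\varepsilon/(1+y_+/20)\le\Psi_d(y)$.

**B. The case $\lambda>\alpha$.**
By [3.3], $m<0$ and $\mu=-m$. Put $t=v-\sigma>0$. The second term in [3.2] is at least $1/v$, so $m-z>(\sigma d+1)/v$. Equivalently,

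$$z-y<\frac{td-1}v.\qquad[3.6]$$

We have

$$\lambda=\alpha+3(v^2-\sigma^2)\le3v^2-\tfrac32\sigma^2\le\tfrac32(2v-\sigma)^2.$$

Together with $3t(\sigma+v)=\lambda-\alpha\le\mu\sqrt\lambda$, this gives

$$t\le\frac\mu{\sqrt6}\cdot\frac{2v-\sigma}{\sigma+v}=\frac\mu{\sqrt6}\Big(\frac12+\frac{3t}{2(\sigma+v)}\Big).\qquad[3.7]$$

The first form of [3.7], with [3.5] and $3\sigma(2v-\sigma)\le(\sigma+v)^2$, shows that $td/(\sigma+v)\le\mu/(2\sqrt6)$. Inserting this into the second form, and using $\sigma<v$, we find

$$td\le\frac{\mu d}{2\sqrt6}+\frac{\mu^2}8\le\frac x4,\qquad\frac{td}v\le\frac\mu{\sqrt6}\le\frac{5\mu}{12}.\qquad[3.8]$$

Note that $\lambda/3<v^2<\lambda$. If $x\le4$, then [3.6], [3.8] and $1/v>\varepsilon$ prove the claim. If $x>4$ and $td\le1$, then $z<y\le\Psi_d(y)$.

Finally, suppose that $x>4$ and $td>1$. By [3.5],

$$\lambda=\alpha+3t(\sigma+v)>\alpha+6\sigma/d>\alpha+4>A(d).$$

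The hypothesis now gives $\lambda\ge\ell$, so $1/v\le\sqrt{3/\ell}<9\varepsilon$. By [3.8], the right side of [3.6] is at most $9\varepsilon(x-4)/4$. Written as $(td/v)(1-1/(td))$, it is also at most $(5\mu/12)(1-4/x)$. $\square$

The boundary $\Psi_d$ is not everywhere below the normal boundary $y$. The next lemma shows that using it nevertheless increases the probability.

**Lemma 5.** Fix a cell $j$, and let $W_1,\dots,W_p$ be distinct variables among the $Z_i$ with $i\ne j$. Let $\rho_1,\dots,\rho_p>0$, let $0\le d=d_1\le\dots\le d_p$, and assume $\ell\ge A(d)$. Put

$$y_r=\rho_rW_r-d_r,\qquad y=\max_ry_r,\qquad y'=\max_r\psi_{d_r}(y_r).$$

Let $R$ be an event determined by $Z$ that is preserved when $Z_j$ is decreased. Put $K=R\cap\{Z_j>y\}$ and $K'=R\cap\{Z_j>y'\}$. Suppose that either

(a) all $\rho_r=1$ and $P(K)\ge1/2$, or

(b) $P(K)\ge3/5$.

Then

$$P(K')\ge P(K)+\frac c{25},\qquad\text{where }c=\frac{\varepsilon\,\phi(0)\phi(d)}{\sqrt{d^2+8}}.\qquad[3.9]$$

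**Proof of Lemma 5.**
The assumption $\ell\ge A(d)$ gives $\varepsilon^2d^2\le0.06$ and $\varepsilon^2(d^2+8)\le0.14$.

**A. The gain.**
Define the nondecreasing function

$$g(u)=\varepsilon\,(1-x_d(u)/4)_+\ \phi(\max(-u,d)+\varepsilon).$$

Suppose that $x_d(y)\le4$, and put $\delta=y-\Psi_d(y)\in[0,\varepsilon]$. For each $r$ we have $\psi_{d_r}(y_r)\le\Psi_{d_r}(y)\le\Psi_d(y)$, so $y'\le y-\delta$. We claim that

$$\Phi(y)-\Phi(y-\delta)\ge g(y)\bar\Phi(y).\qquad[3.10]$$

For $y\le0$, the left side is at least $\delta\phi(|y|+\varepsilon)\ge g(y)$. For $y>0$ it is at least $0.99\,\delta\phi(y)$, and

$$\phi(y)/\bar\Phi(y)\ge\max(0.79,y)\ge\tfrac12(1+y/20).$$

It is then at least $0.49\,\varepsilon\bar\Phi(y)$, whereas $g\le0.4\,\varepsilon$. This proves [3.10].

Condition on all variables except $Z_j$. The conditional probability of $K$ is at most $\bar\Phi(y)$. If it is positive, then $R$ holds for every $Z_j\le y$, so $K'\setminus K$ contains $\{y-\delta<Z_j\le y\}$. Since $g(y)=0$ when $x_d(y)>4$, [3.10] gives

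$$P(K'\setminus K)\ge E[1_K\,g(y)]\ge E[1_K\,g(y_1)].\qquad[3.11]$$

**B. A bound for the loss.**
Consider any amplitude $d'$ and any $u$ with $x=x_{d'}(u)>4$. Put $\mu=-u-d'$ and $\xi=1-\frac5{12}(1-4/x)$, so that $\frac{7}{12}<\xi<1$. By [3.4], $\Psi_{d'}(u)\le-d'-\xi\mu$. Hence

$$\Phi(\Psi_{d'}(u))-\Phi(u)\le\tfrac94\varepsilon(x-4)\,\phi(d'+\xi\mu).\qquad[3.12]$$

We shall use the relations

$$\xi x=4+\tfrac7{12}(x-4),\qquad\xi^2x\ge(2\xi-1)x=4+\tfrac16(x-4).\qquad[3.13]$$

**C. Case (a).**
Since $g$ is nondecreasing and $P(K)\ge1/2$, the bound [3.11] is at least $E[g(W_1-d);W_1<0]$. Put $\mu=-W_1$, and change variables to $x=\mu d+\mu^2/2$, with $\mathrm d\mu=\mathrm dx/\sqrt{d^2+2x}$. For $x\le4$,

$$\phi(\mu)\phi(d+\mu+\varepsilon)=\phi(0)\phi(d)\,e^{-x-\mu^2/2-\varepsilon(d+\mu)-\varepsilon^2/2}\ge\tfrac23\phi(0)\phi(d)e^{-2x},$$

because $\mu^2/2\le x$ and $\varepsilon(d+\mu)\le\sqrt{0.14}$. Therefore

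$$P(K'\setminus K)\ge\tfrac23c\int_0^4(1-x/4)e^{-2x}\,\mathrm dx\ge\tfrac7{24}c.$$

The set $K\setminus K'$ is covered by the events $B_r=\{y<Z_j\le\Psi_{d_r}(y_r)\}$. On $B_r$ we have $x_{d_r}(y_r)>4$ and $Z_j<-d_r$. For $q<r$ it follows that $W_q-d_q<-d_r$, so $W_q<0$. By independence,

$$P(B_r)\le2^{1-r}P\{y_r<Z_j\le\Psi_{d_r}(y_r)\}.$$

Integrate [3.12] with $d'=d_r$ against the density of $\mu=-W_r$. We have $\phi(\mu)\phi(d_r+\xi\mu)\le\phi(0)\phi(d_r)e^{-\xi x}$, and $d_r\ge d$. So [3.13] bounds the last probability by

$$\tfrac94c\int_4^\infty(x-4)e^{-4-7(x-4)/12}\,\mathrm dx=\tfrac94e^{-4}\big(\tfrac{12}7\big)^2c<0.122\,c.$$

Thus $P(K\setminus K')\le0.244\,c$. Since $7/24-0.244>1/25$, [3.9] follows.

**D. Case (b).**
On $\{W_1\ge0\}$ we have $g(y_1)=\varepsilon\phi(d+\varepsilon)\ge e^{-1/4}\varepsilon\phi(d)$. Since $P(K,W_1\ge0)\ge1/10$, [3.11] gives

$$P(K'\setminus K)\ge0.077\,\varepsilon\phi(d).$$

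If $y'>y$, then $y'\le\Psi_{d_r}(y)$ for some $r$ with $x=x_{d_r}(y)>4$. This forces $y<-d$, and hence $W_1<0$. Now $\phi(d_r+\xi\mu)\le\phi(d)e^{-\xi^2x}$, so [3.12] and [3.13] give

$$\Phi(y')-\Phi(y)\le\tfrac94\varepsilon\phi(d)e^{-4}\max_{s>0}se^{-s/6}<0.091\,\varepsilon\phi(d).$$

Thus $P(K\setminus K')\le0.046\,\varepsilon\phi(d)$. The net gain is at least $0.03\,\varepsilon\phi(d)>c/25$. $\square$

**Proof of Theorems 1 and 2.**
Let $J$ be the set of cells $j$ for which some pair $(i,j)$ belongs to $\mathcal C$. For $j\in J$ put

$$A_j=A\big(\min_{i:(i,j)\in\mathcal C}\tilde d_{ij}\big),\qquad A_*=\min_{j\in J}A_j,\qquad L=\max(n/5,A_*),\qquad\ell_j=\max(L\theta_j,A_j).$$

Let $\Omega$ be the event that $\Gamma\le20L$ and $\max(\Gamma,A_*)\ge L$. Markov's inequality gives $P(\Gamma>20L)\le2^ne^{-10L}\le e^{-6L}$. The second condition can fail only if $n=5L$, and then $P(\Gamma<L)\le e^{4L}5^{-n}\le e^{-4L}$. Hence

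$$P(\Omega^c)\le2e^{-4L}.\qquad[3.14]$$

On $\Omega$ we have $\Gamma\theta_j\le20\ell_j$ and $\max(\Gamma\theta_j,A_j)\ge\ell_j$. For the latter, either $L=A_*$ and $\ell_j=A_j$, or $\Gamma\ge L$.

Let $\psi_{ij}$ denote $\psi_{\tilde d_{ij}}$ with $\ell=\ell_j$. By Lemmas 3 and 4, a failure of comparison $(i,j)$ on $\Omega$ implies $Z_j\le\psi_{ij}(\rho_{ij}Z_i-\tilde d_{ij})$. Thus no multinomial comparison fails on $\Omega\cap K^*$, where

$$K^*=\{Z_j>\psi_{ij}(\rho_{ij}Z_i-\tilde d_{ij})\text{ for all }(i,j)\in\mathcal C\}.$$

Start from the normal event $\{Z_j>\rho_{ij}Z_i-\tilde d_{ij}\text{ for all }(i,j)\in\mathcal C\}$, whose probability is $\gamma_e$. (In Theorem 1, $\gamma_e=\gamma$.) For one cell $j\in J$ at a time, replace the lower bounds on $Z_j$ by those of $K^*$.

At each stage, the bounds on the other variables are nondecreasing functions of $Z_j$. They therefore define an event $R$ as in Lemma 5. That lemma applies at the first stage, in case (a) for Theorem 1 and in case (b) for Theorem 2. It increases the probability, so it also applies at every later stage.

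At a cell with $A_j=A_*$, the parameters of Lemma 5 satisfy $\ell\le L$, $d^2\le3L/2$ and $d^2+8\le7L/2$. The increase at this stage is at least

$$\frac1{25}\cdot\frac1{5\sqrt L}\cdot\frac{e^{-3L/4}}{2\pi\sqrt{7L/2}}>\frac{e^{-3L/4}}{1500\,L}>2e^{-4L},$$

since $L\ge4$. By [3.14], $P(\Omega\cap K^*)\ge\gamma_e$, which proves both inequalities.

Finally, let $\theta$ be proportional to $e$, and put $t=n/\sum_ie_i$. By the central limit theorem, the differences $(X_i/e_i-X_j/e_j)/\sqrt t$ converge jointly in law to $Z_i/\sqrt{e_i}-Z_j/\sqrt{e_j}$. Also $X_i/(te_i)\to1$ in probability. This proves the two limits. $\square$

For $P^*\in(0,1)$, Gupta's (1965) constant $d=d(k,P^*)$ is defined by

$$\int\Phi(u+d)^{k-1}\phi(u)\,\mathrm du=P^*.\qquad[3.15]$$

**Corollary 1.** Let $P^*\ge1/2$, and let $d$ satisfy [3.15]. The rule that retains cell $i$ when

$$X_i\le X_{\min}+2+\frac{d^2}3+d\sqrt{X_{\min}+3+\frac{d^2}9}\qquad[3.16]$$

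retains any specified least probable cell with probability at least $P^*$. The rule that retains cell $j$ when

$$X_j\ge X_{\max}-2+\frac{d^2}6-d\sqrt{X_{\max}+1+\frac{d^2}{36}}\qquad[3.17]$$

does the same for any specified most probable cell. For each rule, the infimum over $n$ and $\theta$ is exactly $P^*$.

**Proof of Corollary 1.**
Solving a quadratic inequality shows that [3.16] is $T(X_i+1,X_{\min}+3)\le d$ and that [3.17] is $T(X_{\max}+1,X_j+3)\le d$. Apply Theorem 1 to $\mathcal C=\{(1,j):j\ge2\}$ and to $\mathcal C=\{(i,1):i\ge2\}$. Both shapes have $\gamma=P^*$. $\square$

The next theorem shows that no change in the additive constants permits a smaller weight than $2/3$ or a lower level than $1/2$.

**Theorem 3.** Fix $w\in[0,1]$, $c_1,c_2\ge0$ and $P^*\in(0,1)$, and let $d=d(k,P^*)$. Let $\pi_{n,k}$ be the probability, at the equal probability configuration, that

$$X_1-X_j\le c_1+d\sqrt{wX_1+(1-w)X_j+c_2}\qquad\text{for all }j\ge2.$$

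(i) If $w<2/3$ and $n=\lceil kd^3\rceil$, then $\pi_{n,k}\to0$ as $k\to\infty$.

(ii) If $w=2/3$, $P^*<1/2$ and $n=\lceil kd^6\rceil$, then $\pi_{n,k}<P^*$ for all large $k$.

**Proof of Theorem 3.**
Use Lemma 1, and put $\lambda=\Gamma/k$, $m=Z_1$ and $z=\min_{j\ge2}Z_j$. Then $X_1=N_\lambda(m)$ and $\min_{j\ge2}X_j=N_\lambda(z)$.

Let $k\bar\Phi(u_k)=1$. From $P(z>-u)=\Phi(u)^{k-1}$ it follows that, for fixed $\eta>0$, the probability of $|z+u_k|>\eta$ decreases at least exponentially in $u_k$. Hence $d-u_k\to m_0:=\Phi^{-1}(P^*)$. Put $\zeta=z+d$. Outside an event of probability $o(d^{-2})$,

$$|m|\le d,\qquad|\zeta-m_0|\le\eta,\qquad\tfrac12\le k\lambda/n\le2.\qquad[3.18]$$

By [2.2] and Taylor expansion of the inverse of $G$, uniformly for $|u|\le\sqrt\lambda$,

$$N_\lambda(u)=\lambda+u\sqrt\lambda+u^2/6+O(1+|u|^3/\sqrt\lambda).$$

On [3.18], the event defining $\pi_{n,k}$ therefore implies

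$$\sqrt\lambda\,(m-\zeta)\le\frac d2\{wm+(1-w)z\}-\frac{m^2-z^2}6+O\Big(1+\frac{d^3}{\sqrt\lambda}\Big).\qquad[3.19]$$

In case (i), the left side is $O_P(d^{3/2})$ and the right side is $(3w-2)d^2/6+o_P(d^2)$. So the probability of [3.19] tends to zero.

In case (ii), $m_0<0$, and we take $\eta=|m_0|/2$. Substituting $z=\zeta-d$ turns [3.19] into

$$(m-\zeta)\{\sqrt\lambda+O(d)\}\le\zeta d/6+O(1).$$

For large $k$ this forces $m\le\zeta-c'd^{-2}$, with a constant $c'>0$. The variable $m$ is standard normal and independent of $\zeta$. Also $P(m\le\zeta)=P^*$, and $\zeta\to m_0$ in probability. Hence $\pi_{n,k}\le P^*-c''d^{-2}+o(d^{-2})$ for some $c''>0$. $\square$

## 4. DISCUSSION

Theorem 1 applies to any family $\mathcal C$ of hypotheses $\theta_i\le\theta_j$, of which only some need be true. Let $P^*\ge1/2$, and let $d$ be the $P^*$-quantile of $\max_{\mathcal C}(Z_i-Z_j)$. Reject the hypothesis $(i,j)$ when $T(X_i+1,X_j+3)>d$. The true hypotheses form a shape of normal level at least $P^*$, so the familywise error rate is at most $1-P^*$.

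Comparisons with a control thus use Dunnett's constant, multiplied by $\sqrt2$ on our scale. All-pairs comparisons use Tukey's range constant. One may also step down as in Romano and Wolf (2005), recomputing $d$ for the unrejected hypotheses. A first false rejection then requires exceeding the constant of the family of true hypotheses, so the same error bound holds. These tests yield confidence sets for ranks through Theorem 2.1 of Bazylik et al. (2025).

**Example: simultaneous intervals for ratios**

Let $P^*\ge3/5$, and let $q$ be the $P^*$-quantile of the range of $Z_1,\dots,Z_k$. Hayter (1984) proved that independent centered normal variables $Y_i$ with variances $s_i^2$ satisfy

$$P\Big\{|Y_i-Y_j|\le q\sqrt{(s_i^2+s_j^2)/2}\text{ for all }i,j\Big\}\ge P^*.$$

Suppose that all $\theta_i>0$. Apply Theorem 2 to all ordered pairs, with $e=\theta$ and $d_{ij}=q\sqrt{(1/\theta_i+1/\theta_j)/2}$. For every $n$, with probability at least $P^*$, all the ratios $\kappa_{ij}=\theta_j/\theta_i$ satisfy

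$$T\big(\kappa_{ij}(X_i-1),\,X_j+2\big)\le q\sqrt{(1+\kappa_{ij})/2}.\qquad[4.1]$$

Put $a=X_i-1$ and $b=X_j+2$. When $a>q^2/3$, [4.1] says that $\kappa_{ij}$ is at most the larger root of

$$6(a\kappa-b)^2=q^2(1+\kappa)(2a\kappa+b).$$

Otherwise we report no upper bound. Lower bounds come from exchanging $i$ and $j$. For large counts, the resulting intervals for $\log\kappa_{ij}$ agree to first order with the Tukey–Kramer intervals

$$\log(X_j/X_i)\pm q\sqrt{(1/X_i+1/X_j)/2}.$$

By conditioning on the total count, the inequalities of Theorems 1 and 2 also hold for independent Poisson counts. The weights $e_i$ are then known exposures.

We do not claim that the additive constants in [1.2] and [3.1] are optimal. We have not determined whether Theorem 2 holds at levels between $1/2$ and $3/5$.

## 5. HISTORICAL BACKGROUND

Gupta and Nagel (1967) treated both extreme cells with constant margins. Berger (1980) studied minimax rules, and Chen (1985) obtained a least favorable configuration under inverse sampling. Hung and Fithian (2019) proved that an unadjusted two-sided test between the two leading cells verifies the winner in finite samples. They also explained the loss of power caused by a constant margin. Their procedure stops at the first nonsignificant gap, so it does not address arbitrary families of comparisons.

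The closest work is that of Bazylik et al. (2025). They obtain finite-sample confidence sets for multinomial ranks from exact sign tests with Bonferroni or Holm corrections. They also give bootstrap sets that account for the dependence between comparisons, with an asymptotic guarantee. Theorem 1 uses the full normal dependence structure and keeps a finite-sample guarantee. We know of no earlier result that does so for general families of multinomial comparisons. The classical simultaneous intervals of Goodman (1965) rest on large-sample approximations.

Two of our devices have precedents. Holding the random numbers fixed and adjusting a parameter until a sufficient statistic takes a given value is the method of Engen and Lillegård (1997). Lindqvist and Taraldsen (2005) showed that it requires weights in general. Lemma 1 verifies that the first-passage version used here needs none. The examination of an extremal spacing in Lemma 2 is a discrete analogue of the maximum principle of Caffarelli (2000). A different exact normal representation, for cumulative sums of multinomial counts, is given by Ouimet (2024).

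## 6. A STATISTICALLY INTUITIVE ARGUMENT

The following observations explain the constants and are not used in the proofs.

*Observation 1.* At equal probabilities, Lemma 1 gives $X_i\approx\lambda+Z_i\sqrt\lambda+Z_i^2/6$, with the same $\lambda$ for all cells. The common term cancels in a comparison, but the quadratic term does not. With weight $w$ and additive constant $c_1$, the boundary $Z_i-Z_j=d$ moves outward by about

$$\frac1{\sqrt\lambda}\Big\{c_1+\frac{dZ_i}6+\frac{(3w-2)d^2}6\Big\}.$$

Gupta's constant grows with $k$, so the last term dominates unless $w=2/3$. The usual score statistic has $w=1/2$ and moves the boundary inward.

*Observation 2.* With $w=2/3$, the sign for large $d$ is decided by $Z_i$. An event of probability at least $1/2$ cannot be confined to values of $Z_i$ below its median. Lemma 5 turns this fact into an inequality.

## 7. A SPECIFIC ILLUSTRATION

Take $k=10$ and $P^*=0.95$, so that $d=3.418$. The table gives the largest deficit $X_{\max}-X_j$ at which a cell is retained. The last column uses sign tests at level $0.05/9$, evaluated by the continuity-corrected normal approximation.

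| $X_{\max}$ | Rule [3.17] | Bonferroni sign tests (approximate) |
|---|---|---|
| 30 | 19 | 17 |
| 1,050 | 110 | 114 |
| 10,000 | 341 | 356 |

Rule [3.17] is thus the more conservative one for small counts and the more selective one for large counts. For comparison, a constant margin with $n=10{,}000$ must be at least about 164, because it has to be valid at $\theta=(1/2,1/2,0,\dots,0)$.

The large-count advantage is substantial when there are many cells. As $k\to\infty$ with $P^*$ fixed, Gupta's constant is asymptotic to $\sqrt{2\log k}$. The Bonferroni constant on the same scale is asymptotic to $2\sqrt{\log k}$. Letting first $n$ and then $k$ grow, rule [3.17] needs half as many observations to reach a given margin between sample proportions.
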